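# Forgetfulness Without Quantum Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayden and Winter showed that a quantum channel approximately preserves the geometry of pure states exactly when its environment approximately forgets the input. They deduced that the receiver can then perform quantum identification, provided that the ratio $\kappa$ between the nonzero output eigenvalues is not too large, and they raised the problem of removing this proviso. We show that it cannot be removed. There are mixtures of unitaries with arbitrarily forgetful environments through which no pure state can be identified appreciably better than by tossing a coin. We then determine how much of the implication survives. For forgetfulness $\delta$ and eigenvalue ratio $\kappa\ge4$, the worst-case identification error is of order $\min\{1,\delta\sqrt\kappa\}$. If $\kappa=\delta^{-2t}$ for a fixed non-integer $t>0$, that error tends to $\lfloor t\rfloor/(2\lfloor t\rfloor+2)$ as $\delta\to0$. With no eigenvalue assumption, identification can be restored by passing to a subspace. If a fixed fraction $c$ of the dimensions must be kept, the worst-case error of the best subspace tends to exactly $c/(1+c)$ as $\delta\to0$.

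## I. Introduction

A quantum channel can be approximately reversed precisely when its environment is nearly decoupled from every reference system [1]. The two errors are related independently of dimension, so a code can be certified by inspecting the environment alone.

Hayden and Winter [2] developed a counterpart of this principle without the reference system. Using a Stinespring dilation, regard a code as a subspace $S\subseteq B\otimes E$, where the receiver holds $B$ and the environment holds $E$. The environment is *$\delta$-forgetful* if
$$\forall\,|\varphi\rangle,|\psi\rangle\in S\qquad \tfrac12\|\varphi^E-\psi^E\|_1\le\delta .$$
Their *weak decoupling duality* says that this is equivalent, with dimension-independent errors, to the preservation on $B$ of all trace distances between pure states.

The task associated with the duality is *quantum identification*, introduced by Winter [3]. The receiver chooses a target $\varphi$ and wants to simulate the measurement that asks whether the input was $\varphi$. An $\epsilon$-quantum-ID code provides, for every target, an operator $0\le D_\varphi\le\mathbb 1$ on $B$ such that
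$$\forall\,|\psi\rangle\in S\qquad \big|\operatorname{tr}\psi^BD_\varphi-|\langle\varphi|\psi\rangle|^2\big|\le\epsilon .$$
A fair coin achieves $\epsilon=1/2$.

Identification implies forgetfulness. The known converse needs a further assumption. If the nonzero eigenvalues of all the states $\varphi^B$ lie in $[\mu,\lambda]$, and $\kappa=\lambda/\mu$, then [2, Thm. 7] gives
$$\epsilon\le7\delta^{1/8}\sqrt\kappa .$$
A more technical variant [2, Thm. 8] gives an error of order $\sqrt{\delta\kappa}$. The problem of eliminating the eigenvalue condition is raised in the remark following Theorem 7 of [2], and again in Winter's survey [4, Remark 14].

Later work has used and extended the duality. Fawzi, Hayden and Sen [5] built efficient encoders for quantum identification from uncertainty relations. Hayden and Penington [6] proved that forgetfulness against a $k$-dimensional reference is dual to correctability of every $k$-dimensional subspace, and discussed the connection with identification. Singh [7] recently showed that, for channels of sufficiently low noise, the rates of [2] are optimal even for identifying classical messages. To our knowledge, it has remained open whether a forgetful code must itself be a quantum-ID code.

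The answer is no, and the failure can be complete. We construct codes with $\delta\to0$ in which the error tends to $1/2$ for *every* target. Their outputs for orthogonal pure inputs are almost perfectly distinguishable. Yet the output of each pure state is almost the same as that of a mixture of states nearly orthogonal to it.

This raises two quantitative questions. The first is how large $\kappa$ may be. For $\kappa\ge4$ we show that the worst-case error is
$$\Theta\big(\min\{1,\delta\sqrt\kappa\}\big),$$
so vanishing error is guaranteed exactly when $\kappa=o(\delta^{-2})$. Beyond that point the error climbs a staircase. For $\kappa=\delta^{-2t}$ and $\delta\to0$, its limit is $1/4$ when $1<t<2$, then $1/3$ when $2<t<3$, then $3/8$ when $3<t<4$, and so on.

The second question is how much of a forgetful code must be given up when nothing is known about its eigenvalues. As $\delta\to0$, sacrificing a fixed number $k$ of qubits by passing to a subspace guarantees error
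$$\frac1{2^k+1}+o(1),$$
and for some codes no subspace of that size does better. Forgetfulness therefore does certify identification after a loss of qubits that is independent of the dimension. In particular, the capacity formulas of [2] are unaffected.

The counterexamples adapt a device from entanglement embezzlement [8], in the form used by Leung, Toner and Watrous [9]: a uniform superposition of $0,1,\dots,L-1$ entangled pairs barely changes when one pair is added. We control random unitaries by combining Haagerup's inequality with strong convergence, as Collins did for minimum output entropy [10]. The positive results build on the minimax argument and the fidelity estimate of [2], and on the method of nets and measure concentration [11].

### A. Structure of the paper

Section II constructs the counterexamples. Section III finds the optimal dependence on the eigenvalue ratio. Section IV shows how to recover identification on a subspace, and Section V proves that the resulting error is optimal. Auxiliary lemmas are in the Appendix.

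### B. Notation

All Hilbert spaces are finite dimensional, and $|A|$ is the dimension of $A$. Kets denote unit vectors unless a formula defines them otherwise. We write $\varphi=|\varphi\rangle\langle\varphi|$ and indicate reduced operators by superscripts. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$, and the last symbol also denotes the norm of a vector. The positive and negative parts of a Hermitian operator $X$ are $X_\pm$.

A *test* is an operator $0\le D\le\mathbb 1$ on $B$. For positive semidefinite operators, $\sigma\perp\varphi$ means that the supports are orthogonal, and $f(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is the square root of the fidelity.

## II. Forgetful codes that do not identify

**Definition 1.** For a code $S\subseteq B\otimes E$ and $|\varphi\rangle\in S$, let
$$\delta(S)=\max_{|\chi\rangle,|\psi\rangle\in S}\tfrac12\|\chi^E-\psi^E\|_1,$$
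$$\epsilon(S,\varphi)=\min_{D}\max_{|\psi\rangle\in S}\big|\operatorname{tr}\psi^BD-\operatorname{tr}\psi\varphi\big|,\qquad \epsilon(S)=\max_{|\varphi\rangle\in S}\epsilon(S,\varphi),$$
where $D$ ranges over tests. Let $\kappa(S)$ be the least ratio $\lambda/\mu$ such that $[\mu,\lambda]$ contains the nonzero eigenvalues of $\varphi^B$ for all $|\varphi\rangle\in S$. It may be infinite.

**Theorem 2 (No identifiable state).** *Fix integers $L\ge2$ and $m\ge3$. For every sufficiently large $d$, there is a code $S\subseteq B\otimes E$ with $|S|=|B|=d$ and $|E|\le Lm^{L-1}$, whose channel to $B$ is a mixture of unitaries, such that*
$$\delta(S)\le\frac{3L^{5/2}}{\sqrt m}\qquad\text{and}\qquad\forall\,|\varphi\rangle\in S\quad\epsilon(S,\varphi)\ge\frac{L-1}{2L}-\frac4m .$$

With $m=L^6$ and $L\to\infty$, the environment becomes perfectly forgetful while the error tends to $1/2$ for every target.

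To bound the error from below, we use mixed inputs. An optimal test for $\varphi$ accepts $\varphi$ with probability at least $1-\epsilon(S,\varphi)$. By linearity, it accepts any state $\sigma$ on $S$ with probability at most $\operatorname{tr}\sigma\varphi+\epsilon(S,\varphi)$. Hence
$$2\epsilon(S,\varphi)\ge1-\operatorname{tr}\sigma\varphi-\tfrac12\|\varphi^B-\sigma^B\|_1 .\tag{1}$$

Our two constructions have a common form. Let $\mathcal F_n$ be the Hilbert space whose orthonormal basis consists of the words of length at most $n$ over $\{1,\dots,m\}$, including the empty word $\emptyset$. On $E=\mathcal F_{L-1}$, define the state
$$\rho=\sum_{|w|<L}\rho_w|w\rangle\langle w|,\qquad\rho_w=\frac1{Lm^{|w|}} .$$
Given isometries $U_w:A\to B$, the code is the image of the isometry
$$V=\sum_{|w|<L}\sqrt{\rho_w}\;U_w\otimes|w\rangle^E .\tag{2}$$
We identify $A$ with this image. Then
$$\langle w|\varphi^E|w'\rangle=\sqrt{\rho_w\rho_{w'}}\;\langle\varphi|U_{w'}^\dagger U_w|\varphi\rangle .\tag{3}$$

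The first construction is explicit and spoils a single target. The message is a word of length zero or one, and the channel conceals its length by attaching a random prefix.

**Lemma 3 (Random padding).** *For integers $L\ge2$ and $m\ge1$, there is a code of dimension $m+1$ with*
$$\delta(S)\le m^{-1/2},\qquad\kappa(S)\le L^2m^{L-1},\qquad|E|\le Lm^{L-1},$$
*that carries a pure state $\varphi_0$ and a state $\sigma\perp\varphi_0$ with $\frac12\|\varphi_0^B-\sigma^B\|_1=1/L$. Thus $\epsilon(S)\ge(L-1)/(2L)$. For $L=2$, the nonzero eigenvalues of every $\varphi^B$ lie in $[1/(4m),3/4]$.*

*Proof.* In Eq. (2), take $A=\mathcal F_1$, $B=\mathcal F_L$ and $U_w|v\rangle=|wv\rangle$. Let $\varphi_0$ be the empty word, and let $\sigma$ be the uniform mixture of the $m$ letters. Writing $\pi_k$ for the uniform mixture of the words of length $k$, we have
$$\varphi_0^B=\frac1L\sum_{k=0}^{L-1}\pi_k,\qquad\sigma^B=\frac1L\sum_{k=1}^{L}\pi_k .$$
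Their trace distance is $1/L$, and Eq. (1) gives the bound on $\epsilon(S)$.

For a general input $|\varphi\rangle=\alpha|\emptyset\rangle+\sum_iu_i|i\rangle$, Eq. (3) reads
$$\varphi^E=\sqrt\rho\,(\mathbb 1+K+K^\dagger)\sqrt\rho .$$
Here $K|w\rangle=\alpha\sum_i\bar u_i|wi\rangle$ for $|w|\le L-2$, and $K$ annihilates words of length $L-1$. From each length $k\le L-2$ to the next, $K$ acts as an isometry multiplied by $|\alpha|\|u\|\le1/2$. Consequently
$$\|\sqrt\rho K\sqrt\rho\|_1\le\frac12\sum_{k=0}^{L-2}\frac{m^k}{Lm^{k+1/2}}\le\frac1{2\sqrt m}.$$
So $\|\varphi^E-\rho\|_1\le m^{-1/2}$ for every $\varphi$, which bounds $\delta(S)$.

Suppose that a unit vector in $E$ has components of norms $z_0,\dots,z_{L-1}$ at the various lengths. The expectation of $K+K^\dagger$ in that vector has modulus at most $\sum_kz_kz_{k+1}$. This is at most $s:=\cos\frac\pi{L+1}$, because the adjacency matrix of a path on $L$ vertices has norm $2s$. Therefore
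$$(1-s)\rho\le\varphi^E\le(1+s)\rho .$$
The states $\varphi^B$ and $\varphi^E$ have the same nonzero eigenvalues, and $(1+s)/(1-s)=\cot^2\frac\pi{2L+2}\le L^2$. For $L=2$ we have $s=1/2$. The eigenvalue claims follow. ∎

**Remark.** The two outputs can be made to coincide exactly. Enlarge $E$ to $\mathcal F_L$, and let the prefix of the empty message have length uniform on $1,\dots,L$. The modified map is still an isometry, and it is within $\sqrt{2/L}$ of $V$. Thus $\delta(S)\le m^{-1/2}+2\sqrt{2/L}$, while $\varphi_0^B=\sigma^B$ and $\epsilon(S)=1/2$.

To spoil every target, we replace the letters by unitaries that behave like the generators of a free group. Given $U_1,\dots,U_m$, write $U_g$ for the product corresponding to an element $g$ of the free group on $m$ generators, and $|g|$ for the reduced length of $g$. Put
$$\mathcal T(X)=\frac1m\sum_{i=1}^mU_iXU_i^\dagger .$$

**Lemma 4 (Generic unitaries).** *Fix $m\ge3$ and $n\ge1$. For all sufficiently large $d$, there are unitaries $U_1,\dots,U_m$ on $\mathbb C^d$ such that*
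$$\sum_{|g|=j}|\langle\varphi|U_g|\varphi\rangle|^2\le2(j+1)^2\qquad\text{for all }|\varphi\rangle\text{ and }1\le j\le n,\tag{4}$$
$$\|\mathcal T^\dagger(Y)\|_2\le\frac2{\sqrt m}\|Y\|_2\qquad\text{for all traceless }Y.\tag{5}$$

*Proof.* Choose the unitaries independently from the Haar measure. By the theorem of Collins and Male [12], the norm of any fixed finite sum $\sum_ga_gU_g$ converges in probability, as $d\to\infty$, to the norm of the same sum in the left regular representation of the free group. If only elements of length $j$ occur, Haagerup's inequality [13] bounds this limit by $(j+1)(\sum_g|a_g|^2)^{1/2}$.

The space of coefficients has fixed finite dimension. Applying these facts to a sufficiently fine net of its unit sphere shows that, with probability tending to one,
$$\Big\|\sum_{|g|=j}a_gU_g\Big\|\le\sqrt2\,(j+1)\Big(\sum_g|a_g|^2\Big)^{1/2}$$
for all coefficients and all $j\le n$. Choosing $a_g=\overline{\langle\varphi|U_g|\varphi\rangle}$ gives Eq. (4).

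Eq. (5) is the quantum expander property of random unitaries, first established in a symmetrized form by Hastings [14]. By the theorem of Bordenave and Collins [15], the norm of $\sum_iU_i\otimes\bar U_i$ on the orthogonal complement of the maximally entangled vector converges in probability to its free value $2\sqrt{m-1}$. Since this is less than $2\sqrt m$, Eq. (5) also holds with probability tending to one. ∎

For $m\ge3$, Eq. (4) implies
$$\langle\varphi|\mathcal T^j(\varphi)|\varphi\rangle\le\frac{2(j+1)^2}{m^j}\le\frac8m\qquad(1\le j\le n).\tag{6}$$

*Proof of Theorem 2.* Apply Lemma 4 with $n=2L-2$, and use $U_w=U_{w_1}\cdots U_{w_k}$ in Eq. (2). The channel to $B$ is
$$\mathcal N=\frac1L\sum_{k=0}^{L-1}\mathcal T^k .\tag{7}$$
For any $\varphi$, the state $\sigma=\mathcal T(\varphi)$ satisfies
$$\mathcal N(\varphi)-\mathcal N(\sigma)=\frac1L\big(\varphi-\mathcal T^L(\varphi)\big).$$
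The two outputs are therefore at trace distance at most $1/L$. Eqs. (1) and (6) give the claimed bound on $\epsilon(S,\varphi)$.

It remains to prove forgetfulness. Consider the block of $\varphi^E-\rho$ indexed by words $w,w'$ of lengths $k,l$. Its entries with $w=w'$ vanish. For $w\ne w'$, write $w=xu$ and $w'=xu'$, where $x$ is the longest common prefix. Then $U_{w'}^\dagger U_w=U_g$ for the reduced word $g=(u')^{-1}u$, and $1\le|g|\le2L-2$.

The element $g$ determines $u$ and $u'$, and $|x|\le\max\{k,l\}-1$. Each $g$ therefore occurs at most $m^{\max\{k,l\}-1}$ times in the block. By Eqs. (3) and (4), the squared Hilbert–Schmidt norm of the block is at most
$$\frac{m^{\max\{k,l\}-1}}{L^2m^{k+l}}\sum_{j=1}^{2L-2}2(j+1)^2\le\frac{6L}{m^{\min\{k,l\}+1}} .$$
Its rank is at most $m^{\min\{k,l\}}$, so its trace norm is at most $\sqrt{6L/m}$. Summing over the $L^2$ blocks gives $\|\varphi^E-\rho\|_1\le3L^{5/2}/\sqrt m$ for every $\varphi$, which bounds $\delta(S)$. ∎

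The same failure occurs among codes for memoryless channels, at every positive rate below the quantum identification capacity $Q_{\rm ID}$ of [2], [3].

**Corollary 5.** *Let $\mathcal M$ be a channel and $0<Q<Q_{\rm ID}(\mathcal M)$. There are encodings into $\mathcal M^{\otimes n}$ whose associated codes $S_n$ satisfy, for large $n$,*
$$|S_n|\ge2^{nQ},\qquad\delta(S_n)\to0,\qquad\min_\varphi\epsilon(S_n,\varphi)\to\tfrac12 .$$

*Proof.* Take quantum-ID codes of dimensions $d_n\ge2^{nQ}$ and vanishing error. By [2, Thm. 7], their complementary channels are $\delta_n$-forgetful with $\delta_n\to0$. Let $\Gamma_n$ be the difference between the complementary channel and the constant channel that prepares one of its outputs. Splitting $X$ into Hermitian and anti-Hermitian parts gives $\|\Gamma_n(X)\|_1\le4\delta_n\|X\|_1$.

Precede the encoding by the channel of Theorem 2, with $d=d_n$ and environment $E$. Tensoring $\Gamma_n$ with the identity map on $E$ increases its induced trace norm by a factor of at most $|E|$ [2, Lemma 23]. The composite code therefore has
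$$\delta(S_n)\le3L^{5/2}/\sqrt m+4|E|\delta_n .$$
Any test on its output pulls back to a test on the output of the first channel, so the lower bound of Theorem 2 persists. Take $m=L^6$ and let $L$ grow sufficiently slowly with $n$. ∎

## III. The eigenvalue condition

Let $\epsilon^*(\delta,\kappa)$ be the supremum of $\epsilon(S)$ over all codes, in all dimensions, with $\delta(S)\le\delta$ and $\kappa(S)\le\kappa$.

**Theorem 6 (Optimal eigenvalue dependence).** *For $0<\delta\le1$, $\kappa\ge1$ and every integer $L\ge1$,*
$$\epsilon^*(\delta,\kappa)\le\frac{L-1}{2L}+3\delta\kappa^{1/(2L)} .\tag{8}$$
*For $\kappa\ge4$, the case $L=1$ is optimal up to a constant:*
$$\tfrac1{23}\min\{1,\delta\sqrt\kappa\}\le\epsilon^*(\delta,\kappa)\le3\min\{1,\delta\sqrt\kappa\}.\tag{9}$$
*For every fixed non-integer $t>0$,*
$$\lim_{\delta\to0}\epsilon^*(\delta,\delta^{-2t})=\frac{\lfloor t\rfloor}{2\lfloor t\rfloor+2}.\tag{10}$$
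*The limit is the same if the constraint $\kappa(S)\le\delta^{-2t}$ is replaced by $|E|\le\delta^{-2t}$.*

The proof needs two lemmas. The first reduces identification to testing a pure state against an orthogonal mixture. Such a reduction, with a square-root loss, is used in [2, Lemma 6 and Thm. 7]. We need a version without loss. For a prior probability $p$, write
$$e_p(\varphi,\sigma)=\min_D\big[\,p\operatorname{tr}\varphi^B(\mathbb 1-D)+(1-p)\operatorname{tr}\sigma^BD\,\big].$$

**Lemma 7.** *If $|S|\ge2$, then $\epsilon(S)$ is the maximum of $e_p(\varphi,\sigma)$ over $p\in[0,1]$, $|\varphi\rangle\in S$, and states $\sigma\perp\varphi$ on $S$.*

One-dimensional codes have $\epsilon(S)=0$ and can be ignored.

*Proof.* An optimal identification test for $\varphi$ shows that $e_p(\varphi,\sigma)\le\epsilon(S)$.

Conversely, the Hermitian operators $X$ on $S$ with $\|X\|_1\le1$ form the convex hull of the operators $\pm\psi$. The minimax theorem gives
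$$\epsilon(S,\varphi)=\max_X\min_D\big[\operatorname{tr}X\varphi-\operatorname{tr}X^BD\big].$$
Fix $X$. If $\operatorname{tr}X\varphi\le0$, the inner minimum is at most zero. Otherwise, let $p\ge\operatorname{tr}X\varphi$ be the largest eigenvalue of $X$, with eigenvector $|\chi\rangle$. Then $X_-\perp\chi$ and $\operatorname{tr}X_-\le1-p$. Hence $X\ge p\chi-(1-p)\sigma$ for some state $\sigma\perp\chi$ on $S$. The inner minimum is therefore at most
$$\min_D\big[\,p-p\operatorname{tr}\chi^BD+(1-p)\operatorname{tr}\sigma^BD\,\big]=e_p(\chi,\sigma).\qquad∎$$

In the padding code, the mixture imitates $\varphi_0^B$ by moving weight from each eigenvalue to one that is $m\approx\delta^{-2}$ times smaller. The second lemma shows that every imitation must move weight down the spectrum by a comparable factor.

**Lemma 8.** *Let $\delta(S)\le\delta$, let $|\varphi\rangle\in S$, and let $\sigma\perp\varphi$ be a state on $S$. Write $P_a$ for the spectral projector of $\varphi^B$ onto $[a,\infty)$. For $0<a\le b$,*
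$$\operatorname{tr}\sigma^BP_a\le\operatorname{tr}(\varphi^B-b\mathbb 1)_++3\delta\sqrt{b/a}.$$

*Proof.* By linearity we may take $\sigma=\psi$ pure. Let $W=\operatorname{tr}_B[(P_a\otimes\mathbb 1)\psi]$. Then $0\le W\le\psi^E$, and $W$ has the same nonzero eigenvalues as $P_a\psi^BP_a$. By Lemma 12 in the Appendix,
$$\operatorname{tr}\sqrt W=\big\|P_a\sqrt{\psi^B}\big\|_1\le\frac{f(\varphi^B,\psi^B)}{\sqrt a}\le\frac{2\delta}{\sqrt a}.$$
Let $R$ project onto the eigenspaces of $W$ with eigenvalues above $b$. Forgetfulness gives
$$\operatorname{tr}(W-b\mathbb 1)_+\le\operatorname{tr}R(\psi^E-b\mathbb 1)\le\operatorname{tr}(\varphi^E-b\mathbb 1)_++\delta .$$
Every $x\ge0$ satisfies $x\le(x-b)_++\sqrt{bx}$. Applying this to the eigenvalues of $W$ yields
$$\operatorname{tr}\psi^BP_a=\operatorname{tr}W\le\operatorname{tr}(\varphi^E-b\mathbb 1)_++\delta+2\delta\sqrt{b/a}.$$
The claim follows because $\varphi^E$ and $\varphi^B$ have the same nonzero eigenvalues. ∎

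*Proof of Theorem 6.* We prove a slightly more general form of Eq. (8). Fix $\varphi$ and $\sigma\perp\varphi$. Suppose that $0<\mu\le\lambda$, that $\|\varphi^B\|\le\lambda$, and that the eigenvalues of $\varphi^B$ below $\mu$ sum to at most $\tau$. We claim that
$$e_p(\varphi,\sigma)\le\frac{L-1}{2L}+\tau+\gamma,\qquad\gamma=3\delta(\lambda/\mu)^{1/(2L)} .\tag{11}$$

We may assume $0<p<1$. Put $q=1-p$ and $a_j=\lambda(\mu/\lambda)^{j/L}$. Let $x_0=0$, and let $x_j=\operatorname{tr}\varphi^BP_{a_j}$ for $1\le j\le L$. Then $x_L\ge1-\tau$. Lemma 8, with $a=a_j$ and $b=a_{j-1}$, gives
$$\operatorname{tr}\sigma^BP_{a_j}\le x_{j-1}+\gamma\qquad(1\le j\le L).$$
Use the test
$$D=\sum_{j=1}^Lw_jP_{a_j},\qquad w_j=\frac{p^{j-1}q^{L-j}}{N},\qquad N=\sum_{j=1}^Lp^{j-1}q^{L-j}.$$
Since $pw_j=qw_{j+1}$, the bound on its error telescopes:
$$e_p(\varphi,\sigma)\le p-\sum_{j=1}^Lpw_jx_j+\sum_{j=1}^Lqw_jx_{j-1}+\gamma\le p(1-w_L)+\tau+\gamma .$$
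With $M=\sum_{j=1}^{L-1}p^jq^{L-j}$, we have
$$p(1-w_L)=M/N,\qquad N=(p+q)N=p^L+q^L+2M .$$
Summing the inequalities $p^jq^{L-j}+p^{L-j}q^j\le p^L+q^L$ over $1\le j<L$ gives $2M\le(L-1)(p^L+q^L)$. Thus $M/N\le(L-1)/(2L)$, which proves Eq. (11). Taking $\tau=0$ and applying Lemma 7 proves Eq. (8), and hence the upper bound in Eq. (9).

For the lower bound in Eq. (9), we dilute the padding code with a perfect one. Set
$$m=\lfloor\kappa/4\rfloor,\qquad s+1=\big\lceil1/(\delta\sqrt m)\big\rceil,\qquad h=1/(s+1).$$
Let $V$ be the isometry of Lemma 3 for $L=2$, and let $|\Phi_s\rangle$ be maximally entangled of Schmidt rank $s$. Encode by
$$|\varphi\rangle\longmapsto\sqrt h\,V|\varphi\rangle+\sqrt{1-h}\,|\varphi\rangle|\Phi_s\rangle\ \in\ \big(B\oplus(A\otimes\mathbb C^s)\big)\otimes\big(E\oplus\mathbb C^s\big),$$
omitting the second term if $s=0$. Both marginals are block diagonal.

The second block reveals nothing to the environment, and its nonzero eigenvalues equal $h$. Hence $\delta(S)\le h/\sqrt m\le\delta$ and $\kappa(S)\le4m\le\kappa$. The outputs of $\varphi_0$ and $\sigma$ are at trace distance $1-h/2$, so Eq. (1) gives
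$$\epsilon(S)\ge h/4\ge\tfrac18\min\{1,\delta\sqrt m\}.$$
Since $m\ge\kappa/8$ and $8\sqrt8<23$, Eq. (9) follows.

For Eq. (10), take $L=\lfloor t\rfloor+1$. The last term of Eq. (8) is then $3\delta^{1-t/L}\to0$. Under the alternative constraint $|E|\le\delta^{-2t}$, use Eq. (11) with $\lambda=1$, $\tau=\delta^{L-t}$ and $\mu=\tau/|E|$. Both $\tau$ and $\gamma\le3\delta^{(L-t)/(2L)}$ tend to zero.

If $L=1$, this finishes the proof. If $L\ge2$, take the padding code with $m=\lceil\delta^{-2}\rceil$. Because $t>L-1$, it satisfies both constraints for small $\delta$, and its error is at least $(L-1)/(2L)$. ∎

**Remark.** The dimension of the code also has a threshold at $\delta^{-2}$. In Lemma 11(c), each $Z$ gives a test $D=(\mathbb 1+Z)^{-1}$ with $\mathbb 1-D\le Z$ and $D\le Z^{-1}$. Hence $e_p(\varphi,\sigma)\le2\sqrt{p(1-p)}\,f(\varphi^B,\sigma^B)$, and Lemmas 7 and 12 yield
$$\epsilon(S)\le2\delta(S)\sqrt{|S|}.\tag{12}$$
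The padding codes have $\delta(S)\sqrt{|S|}\le\sqrt2$ and errors arbitrarily close to $1/2$.

## IV. Identification on a subspace

We now drop all assumptions on the eigenvalues and allow the code to shrink. For $0<c\le1$, let
$$\epsilon_c(S)=\inf\{\epsilon(S'):S'\subseteq S\text{ a subspace with }|S'|\ge c|S|\}.$$

**Theorem 9 (Exact cost of identification).** *For every fixed $0<c\le1$,*
$$\lim_{\delta\to0}\ \sup_{S:\,\delta(S)\le\delta}\epsilon_c(S)=\frac c{1+c},$$
*where the supremum is over codes in all finite dimensions.*

This section proves the upper bound. We split a competing mixture into two parts. Its large eigenvalues form an operator of bounded rank, which forgetfulness already separates from the target. Its small eigenvalues form an operator spread over many dimensions, which we control by taking a random subspace. Before doing so, we remove the few directions whose outputs resemble the average output.

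**Lemma 10.** *Let $\delta(S)\le\delta$, let $\omega$ be a state on $B$, and let $k\ge1$ be an integer. There is a subspace $S_1\subseteq S$ of codimension less than $k$ such that*
$$\forall\,|\varphi\rangle\in S_1\qquad f(\varphi^B,\omega)^2\le\frac1k+2\delta .$$

*Proof.* Let $|\varphi_1\rangle,\dots,|\varphi_k\rangle\in S$ be orthonormal, and fix a purification $|\Omega\rangle\in B\otimes B$ of $\omega$. By Uhlmann's theorem, there are purifications $|\theta_i\rangle$ of $\varphi_i^B$ with $|\langle\Omega|\theta_i\rangle|=f(\varphi_i^B,\omega)$. The same theorem and Lemma 12 give $|\langle\theta_i|\theta_j\rangle|\le2\delta$ for $i\ne j$. Their Gram matrix thus has norm at most $1+2k\delta$, and
$$\sum_{i=1}^kf(\varphi_i^B,\omega)^2\le\Big\|\sum_{i=1}^k\theta_i\Big\|\le1+2k\delta .$$
An orthonormal family of vectors that violate the desired bound therefore has fewer than $k$ members. Take the orthogonal complement of a maximal such family. ∎

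*Proof of Theorem 9 (upper bound).* For $c=1$, a fair coin suffices. Fix $c<1$ and $\xi\in(0,1)$, and let $r$ and $\beta$ be the constants supplied by Lemma 13 for this $\xi$. Throughout, $\delta$ is sufficiently small in terms of $c$ and $\xi$ only. We show that $\delta(S)\le\delta$ implies $\epsilon_c(S)\le c/(1+c)+8\xi$.

Put $d=|S|$. If $d\le1/\delta$, then $\epsilon(S)\le2\sqrt\delta$ by Eq. (12), and we are done. Assume $d>1/\delta$.

*Choice of the subspace.* Let $\omega$ be the reduction to $B$ of the maximally mixed state on $S$. Apply Lemma 10 with $k=\lceil\delta^{-1/2}\rceil$. The resulting subspace $S_1$ has dimension $n\ge(1-\sqrt\delta)d$, and its states satisfy $f(\varphi^B,\omega)^2\le3\sqrt\delta$. For small $\delta$, the integer $n'=\lceil cd\rceil$ satisfies $n'\le n$ and $n'/n\le c+\xi$. We also have $d\le2n$.

Choose a $\xi$-net of the unit sphere of $S_1$ with at most $(3/\xi)^{2n}$ elements. For each net vector $|\chi\rangle$, Lemma 11(c) supplies $Z_\chi>0$ on $B$ such that
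$$\operatorname{tr}\chi^BZ_\chi+\operatorname{tr}\omega Z_\chi^{-1}\le\theta:=4\delta^{1/4}.$$
Let $A_\chi$ be the compression of $(\mathbb 1+Z_\chi)^{-1}\otimes\mathbb 1^E$ to $S_1$. Then $0\le A_\chi\le\mathbb 1$ and $\operatorname{tr}A_\chi\le\theta d$. Let $R_\chi$ be its spectral projector for eigenvalues above $\xi$. For small $\delta$,
$$A_\chi\le R_\chi+\xi\mathbb 1,\qquad\operatorname{rank}R_\chi\le2\theta n/\xi\le\beta n .$$
Apply Lemma 13 to these projectors. It gives a rank-$n'$ projector $P$ on $S_1$ such that, for every net vector $\chi$,
$$\operatorname{tr}A_\chi\tau\le c+5\xi\qquad\text{whenever }0\le\tau\le P/r\text{ and }\operatorname{tr}\tau\le1.\tag{13}$$
Let $S'$ be the range of $P$.

*Construction of the tests.* Take $|\varphi\rangle\in S'$ and a state $\sigma\perp\varphi$ on $S'$. Choose a net vector $|\chi\rangle$ within $\xi$ of $|\varphi\rangle$. Split the spectral decomposition of $\sigma$ as $\sigma_1+\sigma_2$, where $\sigma_1$ contains the eigenvalues that are at most $1/r$.

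Then $\sigma_1\le P/r$, and $\sigma_2\perp\varphi$ has rank at most $r$. By Lemmas 11(b) and 12,
$$f(\chi^B,\sigma_2^B)\le\xi+2\delta\sqrt r .$$
For small $\delta$, Lemma 11(c) therefore supplies $Z>0$ with
$$\operatorname{tr}\chi^BZ+\operatorname{tr}\sigma_2^BZ^{-1}\le3\xi .$$
Consider the test $D=(\mathbb 1+Z_\chi+Z)^{-1}$. It satisfies $\mathbb 1-D\le Z_\chi+Z$. Since inversion reverses the operator order, it also satisfies $D\le(\mathbb 1+Z_\chi)^{-1}$ and $D\le Z^{-1}$. Using Eq. (13), we obtain
$$\operatorname{tr}\varphi^B(\mathbb 1-D)\le\xi+\theta+3\xi\le5\xi,$$
$$\operatorname{tr}\sigma^BD\le\operatorname{tr}A_\chi\sigma_1+\operatorname{tr}\sigma_2^BZ^{-1}\le c+8\xi .$$
For each prior $p$, we may use either this test or the zero test. Thus
$$e_p(\varphi,\sigma)\le\min\{p,(1-p)c\}+8\xi\le\frac c{1+c}+8\xi .$$
Lemma 7, applied to $S'$, completes the proof. ∎

## V. Optimality of the subspace bound

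The lower bound in Theorem 9 must hold for every subspace, including one chosen with full knowledge of the channel. The codes of Theorem 2 have this property.

If $P$ projects onto the chosen subspace, the competitor $\mathcal T^j(\varphi)$ need not be supported there, so we use $P\mathcal T^j(\varphi)P$. This operator has trace about $c$, and it retains an amplitude $c$ of the unprojected process. Averaging over many values of $j$ removes the interference with the remainder. A test that accepts $\varphi$ must then accept weight about $c^2$ out of a total of $c$.

*Proof of Theorem 9 (lower bound).* Fix an integer $J\ge2$, and put $L=J^2$ and $m=L^6$. Let $S\cong\mathbb C^d$ be the code constructed in the proof of Theorem 2, so that $\delta(S)\le3/J$.

Let $S'$ be any subspace of dimension $c'd$ with $c'\ge c$. Write $P$ for its projector, and put
$$\epsilon=\epsilon(S'),\qquad Y=P-c'\mathbb 1,\qquad\eta=\frac2{c\sqrt m}.$$
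Then $Y$ is traceless and $\|Y\|\le1$. Since $\mathcal T^\dagger$ preserves the trace, Eq. (5) can be iterated. The Cauchy–Schwarz inequality then gives
$$\frac1{c'd}\big|\operatorname{tr}\big[(\mathcal T^\dagger)^i(Y)\,X\big]\big|\le\eta\qquad\text{for }i\ge1\text{ and }\|X\|\le1.\tag{14}$$

Let $\mathbb E$ denote the average over $|\varphi\rangle$ in an orthonormal basis of $S'$, so that $\mathbb E\,\varphi=P/(c'd)$. For each such $\varphi$, let $D_\varphi$ be an identification test with error at most $\epsilon$ on $S'$. Define
$$\tau_j=P\,\mathcal T^j(\varphi)\,P,\qquad G=\mathbb E\,\frac1J\sum_{j=1}^J\operatorname{tr}D_\varphi\,\mathcal N(\tau_j).$$
We estimate $G$ from both sides.

Since $\tau_j$ is supported on $S'$, the identification property and Eq. (6) give
$$\operatorname{tr}D_\varphi\mathcal N(\tau_j)\le\epsilon\operatorname{tr}\tau_j+\operatorname{tr}\tau_j\varphi\le\epsilon\operatorname{tr}\tau_j+8/m .$$
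By Eq. (14) with $X=P$, we have $\mathbb E\operatorname{tr}\tau_j\le c'+\eta$. Hence
$$G\le c'\epsilon+\eta+8/m .\tag{15}$$

For the other direction, fix $k$ with $J\le k<L$, and define the vectors
$$|a_k\rangle=m^{-k/2}\sum_{|w|=k}U_w|\varphi\rangle\otimes|w\rangle,$$
$$|b_{k,j}\rangle=m^{-k/2}\sum_{|u|=k-j}\ \sum_{|v|=j}U_uYU_v|\varphi\rangle\otimes|uv\rangle,\qquad|b_k\rangle=\frac1J\sum_{j=1}^J|b_{k,j}\rangle .$$
All have norm at most one. The vector $|a_k\rangle$ purifies $\mathcal T^k(\varphi)$. Because $P=c'\mathbb 1+Y$, the vector $c'|a_k\rangle+|b_{k,j}\rangle$ purifies $\mathcal T^{k-j}(\tau_j)$.

Expand the expectation of $D_\varphi\otimes\mathbb 1$ in the latter vector, drop the nonnegative term quadratic in $b_{k,j}$, and average over $j$. This yields
$$\frac1J\sum_{j=1}^J\operatorname{tr}D_\varphi\mathcal T^{k-j}(\tau_j)\ge c'^2\operatorname{tr}D_\varphi\mathcal T^k(\varphi)-2\|b_k\| .\tag{16}$$

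For $j<j'$, cancelling the common outer unitaries gives
$$\langle b_{k,j'}|b_{k,j}\rangle=\operatorname{tr}\big[(\mathcal T^\dagger)^{j'-j}(Y)\,Y\,\mathcal T^j(\varphi)\big].$$
As $\mathcal T$ is unital, $\|Y\mathcal T^j(P)\|\le1$. Eq. (14) therefore bounds the modulus of the average of this inner product by $\eta$. It follows that $\mathbb E\|b_k\|^2\le1/J+\eta$.

By Eq. (7),
$$\mathcal N(\tau_j)\ge\frac1L\sum_{k=J}^{L-1}\mathcal T^{k-j}(\tau_j),\qquad\frac1L\sum_{k=J}^{L-1}\operatorname{tr}D_\varphi\mathcal T^k(\varphi)\ge1-\epsilon-\frac JL .$$
Combining these inequalities with Eq. (16), and using $J/L=1/J$, gives
$$G\ge c'^2\Big(1-\epsilon-\frac1J\Big)-2\sqrt{\frac1J+\eta}\;.\tag{17}$$
Finally, Eqs. (15) and (17) imply
$$\epsilon\ge\frac{c'}{1+c'}-\frac1c\left(\eta+\frac8m+\frac1J+2\sqrt{\frac1J+\eta}\right).$$
The first term is at least $c/(1+c)$. The second does not depend on $S'$, and it tends to zero as $J\to\infty$, as does $\delta(S)$. ∎

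## VI. Conclusion and open questions

Geometry preservation and quantum identification are different properties of a code. The first can hold with arbitrarily small error while the second fails for every target. The eigenvalue condition of [2] is therefore essential, and its correct scale is $\kappa\approx\delta^{-2}$. Without it, as $\delta\to0$, guaranteeing a fixed error $0<\epsilon<1/2$ by restriction to a subspace costs $\log_2\frac{1-\epsilon}{\epsilon}+o(1)$ qubits.

The lower bound in that statement concerns subspaces of the given code. It does not apply to arbitrary new encodings of the same channel. Theorems 6 and 9 also leave open the precise shape of the transitions at integer $t$, and the optimal error when one both bounds the eigenvalue ratio and passes to a subspace. Lastly, the padding code is explicit, but Theorem 2 relies on random unitaries in large dimension. It would be interesting to find an efficiently implementable channel that preserves the geometry of all pure states and allows none of them to be identified.

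## Appendix

The first lemma lists the standard properties of the fidelity used above.

**Lemma 11.** *Let $\rho,\tau,\tau'$ be positive semidefinite operators on $B$.*

*(a) If the possibly unnormalized vectors $|x\rangle$ and $|y\rangle$ purify $\rho$ and $\tau$, then $f(\rho,\tau)=\big\|\operatorname{tr}_B|x\rangle\langle y|\big\|_1$.*

*(b) $f(\rho,\tau+\tau')\le f(\rho,\tau)+f(\rho,\tau')$. Moreover, if $\operatorname{tr}\tau\le1$, then $f(\chi^B,\tau)\le f(\varphi^B,\tau)+\big\||\chi\rangle-|\varphi\rangle\big\|$.*

*(c) $2f(\rho,\tau)=\inf_{Z>0}\big(\operatorname{tr}\rho Z+\operatorname{tr}\tau Z^{-1}\big)$.*

*Proof.* Part (a) is a form of Uhlmann's theorem [2, Lemma 20], and part (c) is a form of Alberti's theorem [16, Sec. 3.2]. Both statements in (b) follow from (a) and the triangle inequality. For the first, purify $\tau+\tau'$ by a direct sum of purifications. For the second, use that the partial trace does not increase the trace norm. ∎

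The next estimate appears, for pure $\sigma$ and with a larger constant, in the proof of [2, Thm. 8].

**Lemma 12.** *Let $\delta(S)\le\delta$ and $|\varphi\rangle\in S$. If $\sigma\perp\varphi$ is a positive semidefinite operator on $S$, of rank at most $r$ and trace at most one, then $f(\varphi^B,\sigma^B)\le2\delta\sqrt r$.*

*Proof.* First let $\sigma=\psi$ be a pure state, and put $X=\operatorname{tr}_B|\psi\rangle\langle\varphi|$. Apply forgetfulness to the pairs $(|\varphi\rangle\pm|\psi\rangle)/\sqrt2$ and $(|\varphi\rangle\pm i|\psi\rangle)/\sqrt2$. This gives $\|X\pm X^\dagger\|_1\le2\delta$, so $f(\varphi^B,\psi^B)=\|X\|_1\le2\delta$.

In general, let $p_1,\dots,p_r$ be the eigenvalues of $\sigma$. Lemma 11(b) gives $f(\varphi^B,\sigma^B)\le2\delta\sum_i\sqrt{p_i}\le2\delta\sqrt r$. ∎

The last lemma selects the subspace in Section IV. Averaging over $r$ directions strengthens measure concentration enough to allow a union bound over a net of all target states.

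**Lemma 13.** *For every $\xi\in(0,1)$, there are an integer $r\ge1$ and a number $\beta>0$ with the following property. Let $1\le n'\le n$, and let $\mathcal R$ be a family of at most $(3/\xi)^{2n}$ projectors on $\mathbb C^n$, each of rank at most $\beta n$. Then there is a projector $P$ of rank $n'$ such that*
$$\operatorname{tr}R\tau\le n'/n+3\xi$$
*for all $R\in\mathcal R$ and all $\tau$ with $0\le\tau\le P/r$ and $\operatorname{tr}\tau\le1$.*

*Proof.* We use concentration on the unitary group [17]. There is a universal constant $C>0$ such that, if $U$ is Haar distributed on $\mathrm U(n)$ and a real function $F$ is $\Lambda$-Lipschitz for the Hilbert–Schmidt norm, then for $t>0$,
$$\Pr\{F(U)\ge\mathbb EF+t\}\le\exp(-Cnt^2/\Lambda^2).$$
Choose $r$ with $Cr\xi^2/4>3\ln(3/\xi)$, and put $\beta=1/(2r)$. Let $P=UP_0U^\dagger$, where $P_0$ is a fixed projector of rank $n'$.

For an orthonormal tuple $(v_1,\dots,v_s)$ with $s\le r$, the function $\sum_i\|Pv_i\|^2$ is $2\sqrt r$-Lipschitz in $U$ and has mean at most $rn'/n$. It exceeds $r(n'/n+\xi)$ with probability at most $\exp(-Cnr\xi^2/4)$.

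For each nonzero $R\in\mathcal R$, consider the orthonormal tuples of length $\min\{r,\operatorname{rank}R\}$ in its range. With the norm $\max_i\|v_i\|$, they lie in the unit ball of a space of real dimension at most $2r\beta n=n$. They therefore have a $\xi$-net consisting of at most $(3/\xi)^n$ such tuples.

There are at most $(3/\xi)^{3n}$ net tuples altogether. By the choice of $r$, some $P$ satisfies the bound $r(n'/n+\xi)$ for all of them. Passing from the net to an arbitrary tuple costs at most $2r\xi$. For this $P$ and every $R\in\mathcal R$, the $r$ largest eigenvalues of $RPR$ thus sum to at most $r(n'/n+3\xi)$.

The operator $PRP$ has the same nonzero eigenvalues. Since $0\le r\tau\le\mathbb 1$ and $\operatorname{tr}r\tau\le r$, Ky Fan's maximum principle bounds $r\operatorname{tr}R\tau=\operatorname{tr}[PRP\,(r\tau)]$ by that sum. ∎
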